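\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\sC}{\mathcal C}
\newcommand{\sL}{\mathcal L}
\newcommand{\sLp}{\mathcal L_{\rm pk}}
\newcommand{\sU}{\mathcal U}
\newcommand{\br}{\mathbf r}
\newcommand{\be}{\mathbf e}
\newcommand{\Gl}{\Gamma_{\rm load}}
\newcommand{\Gs}{\Gamma_{\rm snr}}
\newcommand{\Gp}{\Gamma_{\rm pk}}
\newcommand{\Pmax}{P_{\rm max}}
\newcommand{\Pavg}{P_{\rm avg}}
\DeclareMathOperator{\E}{\mathbb E}

\begin{document}
\title{The Worst-Case Capacity Loss of Time Division and Linear Beamforming for Real-Time and Non-Real-Time Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Downlink schedulers usually separate users in time or by linear beams, although capacity requires superposition or dirty-paper coding. We determine how much rate this can cost, in the worst case over all channels and all numbers of users. The setting is a Gaussian downlink with single-antenna users, perfect channel knowledge, a sum-power constraint, and coding at Shannon rates within each slot. Let $R$ bound the total rate of a slot. With one transmit antenna and power control within the slot, we find the worst-case loss factor exactly for every $R$. It grows as $\ln R$, and the Lambert power policy is optimal on the worst channels. We also find the exact factor under a peak-power constraint; it is below two up to a signal-to-noise ratio (SNR) of 40~dB. With $M$ antennas and $R\ge1$, time-shared linear beamforming with power control loses at most a factor $8\ln R+18$ for all users simultaneously, whatever $M$ is. For fixed $M$ the worst factor is $(1+o(1))\ln R$. At maximum SNR $S\ge16$ it is $\Theta(\ln\min\{M,S\}+\ln\ln S)$. For the sum rate alone, over all SNRs, it is exactly $1+\frac12+\cdots+\frac1M$. The guarantees on rate vectors hold slot by slot, so shortening packets by these factors preserves every deadline and every queueing delay.
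\end{abstract}

\section{Introduction}
A base station that serves real-time (RT) and non-real-time (NRT) users must meet a separate requirement for each of them. RT packets expire, and NRT queues must remain stable. A scheduler is called optimal if it meets every feasible set of requirements. Feasibility, however, is usually defined for a physical layer that serves users one after another. To know what such optimality is worth, one must know how much more any other physical layer could carry.

Scheduling with delivery-ratio requirements was developed in \cite{HBK} and extended to fading in \cite{HK} and to mixed traffic in \cite{JS}. On the information-theoretic side, superposition coding dominates time division \cite{BC}. The two have been compared under fading \cite{LG}, at low power \cite{CTV}, and in the study of non-orthogonal multiple access \cite{CDDZ}. With $M$ antennas and $N$ users, dirty-paper coding achieves capacity \cite{WSS}, and \cite{Zhang} studies this channel with mixed delay constraints. The sum capacity is at most $\min\{M,N\}$ times the best single-user rate \cite{JG}. Linear beamforming is known to approach it for many users with Rayleigh channels \cite{YG}, and to attain its slope when the channel is fixed and the SNR grows \cite{LJ}. These results do not bound the loss for an arbitrary channel and an arbitrary rate vector, which is what deadlines impose. The elementary bound for that problem is the factor $N$, obtained by dividing the slot equally.

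Our starting point is the work of Ewaisha and Tepedelenlio\u{g}lu \cite{ET}. They add power control to mixed RT and NRT scheduling, derive a power policy based on the Lambert $W$ function, and describe the resulting time-division region, which they call the Lambert region. We ask how far this region can be from the capacity region of the channel itself, and then ask the same question with multiple antennas. The closest results that we know are the sum-rate bound of \cite{JG} and the extremal comparisons of \cite{CWJ}. The latter concern transmitter cooperation with finite-precision channel knowledge, in the limit of infinite SNR. Under the model of Section~\ref{Model}, our contributions are these:
\begin{itemize}
\item For one antenna we find the exact worst-case loss of time division, as a function of the load when power may vary within a slot, and as a function of the SNR under a peak-power constraint.
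\item For any numbers of antennas and users, we show that every achievable rate vector of sum at most $R$, where $R\ge1$, is achieved by time-shared linear beamforming after division by $8\ln R+18$. For fixed $M$ we obtain the sharp factor $(1+o(1))\ln R$.
\item We find the order of the worst-case loss for every $M$ and every maximum SNR $S\ge16$. It is doubly logarithmic in $S$ for a fixed array and logarithmic for a large one.
\item We show that zero forcing with user selection achieves a fraction $1/H_M$ of the sum capacity, where $H_M=\sum_{m=1}^M1/m$. Time-shared linear beamforming cannot guarantee more.
\end{itemize}

Sections~\ref{Model} and \ref{Form} give the model and the problem. Section~\ref{One} treats one antenna and Section~\ref{Many} treats several. Section~\ref{Cap} transfers the results to packets and deadlines. Numerical values appear in Section~\ref{Num} and conclusions in Section~\ref{Conc}. Two longer proofs are in the appendices.

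\section{System Model}\label{Model}
A base station (BS) with $M$ antennas serves $N$ single-antenna users in slots of $T$ channel uses. When the BS sends $x\in\mathbb C^M$ in slot $k$, user $i$ receives $h_i(k)^*x$ plus complex Gaussian noise of unit variance. The channels are constant during a slot and are known to all parties at its start. We write $\gamma_i(k)=\|h_i(k)\|^2$ and omit $k$ when the slot is fixed. Nothing is assumed about the fading law. Logarithms are natural, and rates are in nats per channel use.

\subsection{Packet Arrival Model}
Packets contain $L$ nats. An RT packet is lost unless it is delivered in the slot in which it arrives, and RT user $i$ requires a long-run delivery ratio $q_i$. NRT packets wait in queues that must be stable. The long-run average power is at most $\Pavg$, and there may also be a peak limit $\Pmax$. This is the traffic model of \cite{ET}, except that the arrival processes may be arbitrary.

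\subsection{Service Model}
As in \cite{ET}, codewords do not span slots and Shannon rates are taken to be achievable within a slot. An \emph{unrestricted} BS that spends power $P$ in a slot may use any rate vector $\br$ in the broadcast capacity region $\sC(P)$. By \cite{VJG,VT,WSS}, a vector $\br\ge0$ lies in $\sC(P)$ if and only if there are $p_i\ge0$ with $\sum_ip_i\le P$ such that
\begin{equation}\label{MAC}
\sum_{i\in\sU}r_i\le\ln\det\Big(I+\sum_{i\in\sU}p_ih_ih_i^*\Big)\quad\text{for every set }\sU\text{ of users}.
\end{equation}
These inequalities describe the capacity region of the dual uplink with powers $p_i$.

For $M=1$, order the gains as $0<\gamma_1\le\cdots\le\gamma_N$. Then $\br\in\sC(P)$ if and only if there are $1=t_0\ge\cdots\ge t_N=0$ with
\begin{equation}\label{Layers}
r_i\le\int_{t_i}^{t_{i-1}}\frac{P\gamma_i}{1+P\gamma_it}\,dt
\end{equation}
for all $i$; see \cite{LG}. Eliminating the $t_i$ gives the equivalent condition
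\begin{equation}\label{MinPower}
P\ge\sum_{i}\frac{e^{c_i}-e^{c_{i-1}}}{\gamma_i},\qquad c_i\triangleq r_1+\cdots+r_i .
\end{equation}

A \emph{linear} BS divides the slot into finitely many intervals. In each interval it chooses beams $b_i\in\mathbb C^M$, spends power $\sum_i\|b_i\|^2$, and serves user $i$ at rate at most $\ln(1+{\rm SINR}_i)$, where
\[
{\rm SINR}_i=\frac{|h_i^*b_i|^2}{1+\sum_{l\ne i}|h_i^*b_l|^2}.
\]
Let $\sL(P)$ be the set of slot-averaged rate vectors obtainable with slot-averaged power at most $P$. Let $\sLp(P)$ be the set obtainable with power at most $P$ in every interval. Both sets are convex and closed under decreasing coordinates.

We use uplink--downlink duality for linear beams \cite{VT}. A vector of SINR targets is achievable on the downlink with a given total power if and only if it is achievable on the uplink with that total power. With uplink powers $\pi_i$ and receive filters $f_i$, the uplink SINR is
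\begin{equation}\label{Uplink}
\frac{\pi_i|f_i^*h_i|^2}{\|f_i\|^2+\sum_{l\ne i}\pi_l|f_i^*h_l|^2}.
\end{equation}

\section{Problem Formulation}\label{Form}
We look for the smallest factor by which all rates must be divided so that a linear BS can carry them.

\begin{Def}
The loss at $\br\in\sC(P)$ is $\inf\{\Gamma>0:\br/\Gamma\in\sL(P)\}$. Take its supremum over $N$, the channels, $P$ and $\br$. We denote this supremum by $\Gl(M,R)$ under the restriction $\sum_ir_i\le R$, and by $\Gs(M,S)$ under the restriction $P\max_i\gamma_i\le S$. The quantity $\Gp(S)$ is defined like $\Gs(1,S)$, with $\sLp$ in place of $\sL$.
\end{Def}

Adding unused antennas shows that $\Gl$ and $\Gs$ are nondecreasing in $M$. The next lemma relates the service models.

\begin{lma}\label{Basic}
For $M=1$, both $\sL(P)$ and $\sLp(P)$ are achieved by serving one user at a time. For every $M$, we have $\sL(P)\subseteq2\sLp(P)$.
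\end{lma}
\begin{proof}
Let $M=1$, and let user $i$ have a share $\theta_i$ of the power $\pi$ of an interval. By concavity its rate is at most
\[
\ln(1+\gamma_i\pi)-\ln(1+(1-\theta_i)\gamma_i\pi)\le\theta_i\ln(1+\gamma_i\pi).
\]
It can therefore be served alone, at power $\pi$, for a share $\theta_i$ of the interval.

For the second claim, scale the beams of each interval of power $\pi>P$ down to power $P$. Each SINR, and hence each rate, falls by a factor of at most $\pi/P$. Lengthen the interval by this factor. The total duration is now at most two slots, and we halve all durations.
\end{proof}

Thus for $M=1$ the linear BS is the time-division BS of \cite{ET}.

\section{Proposed Algorithm for a Single Antenna}\label{One}
\subsection{Power Control Within the Slot}
Sending at rate $s$ over a channel of gain $\gamma$ costs $\psi(s)/\gamma$ units of energy per nat, where $\psi(s)\triangleq(e^s-1)/s$ increases from $1$ to $\infty$. By \eqref{MinPower}, superposition coding pays $e^z/\gamma$ for the nat at cumulative position $z$. We choose the time-division rates to make these two costs proportional.

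\begin{Def}
For $R>0$, let $G(R)$ be the unique $G>1$ satisfying
\begin{equation}\label{Gdef}
G=\int_0^R\frac{dz}{s(z)},\qquad s(z)\triangleq\psi^{-1}(Ge^z).
\end{equation}
\end{Def}
The solution exists and is unique because the integral is continuous and decreasing in $G$, and it diverges as $G\downarrow1$, since $\psi^{-1}(e^z)\sim2z$ near zero.

\medskip\noindent\textbf{Algorithm 1.} The input is $\br\in\sC(P)$ with $\sum_ir_i\le R$. Put $G=G(R)$.
\begin{enumerate}
\item Discard users with $r_i=0$, sort the others by increasing gain, and form the sums $c_i$.
\item Give user $i$ the fraction $\tau_i=G^{-1}\int_{c_{i-1}}^{c_i}dz/s(z)$ of the slot.
\item Transmit to it at the constant rate $r_i/(G\tau_i)$.
\end{enumerate}

\begin{thm}\label{Exact}
For every $R>0$, Algorithm 1 achieves $\br/G(R)$ with slot-averaged power at most $P$, and $\Gl(1,R)=G(R)$. As $R\to\infty$,
\[
G(R)=\ln R-\ln\ln\ln R+o(1).
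\]
\end{thm}
\begin{proof}
\emph{Achievability.} We have $\sum_i\tau_i\le1$ by \eqref{Gdef}. The rate $r_i/(G\tau_i)$ is the mean of $s(z)$ under the probability measure $dz/(G\tau_is(z))$ on $[c_{i-1},c_i]$. By Jensen's inequality, user $i$ contributes
\[
\tau_i\frac{e^{r_i/(G\tau_i)}-1}{\gamma_i}\le\frac1{G\gamma_i}\int_{c_{i-1}}^{c_i}\psi(s(z))\,dz=\frac{e^{c_i}-e^{c_{i-1}}}{\gamma_i}
\]
to the average power. These terms sum to at most $P$ by \eqref{MinPower}.

\emph{Converse.} Define the positive increasing function $\gamma(z)=1+(s(z)-1)e^{s(z)}$. Write $s=s(z)$ and $\gamma=\gamma(z)$. The tangent to $\pi\mapsto\ln(1+\gamma\pi)$ at $\pi=(e^s-1)/\gamma$ gives, for all $\pi\ge0$,
\begin{equation}\label{Tangent}
w(z)\ln(1+\gamma\pi)\le1+\pi,\qquad w(z)\triangleq\frac{e^s}{\gamma}=\frac1s+\frac{Ge^z}{\gamma}.
\end{equation}
Take $N$ users with rates $R/N$ and gains $\gamma(iR/N)$. Their minimum power $P_N$ in \eqref{MinPower} tends to $P_\infty=\int_0^Re^z/\gamma(z)\,dz$. Suppose that $\br/\Gamma\in\sL(P_N)$. By Lemma~\ref{Basic} we may average \eqref{Tangent} over the slot, which gives
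\[
\Gamma(1+P_N)\ge\frac RN\sum_{i=1}^Nw(iR/N).
\]
The right side tends to $\int_0^Rw(z)\,dz=G(1+P_\infty)$. Hence $\Gl(1,R)\ge G$.

\emph{Asymptotics.} For fixed $G$ the integral in \eqref{Gdef} diverges with $R$, so $G(R)\to\infty$. Therefore $s(0)\sim\ln G$ and $s(R)\sim R+\ln G$. Changing the variable to $s$ yields
\[
G=\int_{s(0)}^{s(R)}\Big(\frac1{1-e^{-s}}-\frac1s\Big)\frac{ds}s=\ln\Big(1+\frac R{\ln G}\Big)+o(1).
\]
It follows that $G=\ln R-\ln\ln G+o(1)$, and the expansion follows.
\end{proof}

Equality holds in \eqref{Tangent} at the rate $s=1+W_0((\gamma-1)/e)$, where $W_0$ is the principal branch of the Lambert function. This is the Lambert power policy of \cite{ET} with equal prices for time and energy. The worst channels are those on which that policy pays $G$ times the superposition cost for every nat.

\subsection{Peak-Power Constraint}
Algorithm 1 may exceed $P$ during part of the slot. If this is forbidden, the loss can still be found exactly.

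\begin{thm}\label{Peak}
Let $u(s)=s/(1-e^{-s})$. For every $S>0$,
\begin{equation}\label{Gpk}
\Gp(S)=1+\int_0^{\ln(1+S)}\frac{u(s)-1-\ln u(s)}{s^2}\,ds,
\end{equation}
and this factor is achieved by time division at constant power. In particular, $\Gp(S)=\ln\ln S+O(1)$ as $S\to\infty$.
\end{thm}
\begin{proof}
Put
\[
\phi_x(t)=\frac{x}{(1+xt)\ln(1+x)},\qquad \Phi=\int_0^1\sup_{0<x\le S}\phi_x(t)\,dt .
\]
With $x_i=P\gamma_i$, the least number of slots in which time division at peak power $P$ carries $\br$ is $\sum_ir_i/\ln(1+x_i)$. By \eqref{Layers}, this is at most $\Phi$.

For the converse we use the greedy assignment of layers from \cite{Tse}. Take a finite set $\mathcal X\subset(0,S]$ of SNRs, and assign each $t$ to an $x\in\mathcal X$ maximizing $\phi_x(t)$. For $x>x'$ the ratio $\phi_x/\phi_{x'}$ is strictly decreasing in $t$. The assignment therefore consists of intervals in the order required by \eqref{Layers}. The resulting rate vector needs $\int_0^1\max_{x\in\mathcal X}\phi_x(t)\,dt$ slots. Letting $\mathcal X$ increase to a dense set proves $\Gp(S)=\Phi$.

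To evaluate $\Phi$, put $a=\ln(1+S)$ and $g(s)=s/(e^s-1)$. Then
\[
\Phi=\int_0^1\frac{dt}{\min_{0\le s\le a}\,(st+g(s))}.
\]
The function $g$ is convex and decreasing, with $g(0)=1$, $g'(0)=-1/2$ and $g-sg'=gu$. The constraint $s\le a$ binds exactly when $t<-g'(a)$. Differentiating and substituting $y=(at+g(a))/g(a)$ gives
\[
\frac{d\Phi}{da}=\int_0^{-g'(a)}\frac{-t-g'(a)}{(at+g(a))^2}\,dt=\frac1{a^2}\int_1^{u(a)}\frac{u(a)-y}{y^2}\,dy=\frac{u(a)-1-\ln u(a)}{a^2}.
\]
Since $\Phi\to1$ as $a\to0$, we obtain \eqref{Gpk}. For large $s$ its integrand is $1/s+O(s^{-2}\ln s)$.
\end{proof}

\section{Extensions to Multiple Antennas}\label{Many}
With several antennas the users are no longer ordered by their gains, and serving one at a time can lose a factor $M$. The BS must select groups whose channels are sufficiently independent. We first show how to select one group, and then how to serve groups of different priorities together.

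\subsection{Derivation of the Algorithm}
For a positive semidefinite $M\times M$ matrix $B$, let $\sigma_m(B)$ be the $m$th elementary symmetric polynomial of its eigenvalues, with $\sigma_0=1$. Define
\[
s_m(B)\triangleq\frac{\sigma_m(B)}{\sigma_{m-1}(B)},\qquad \rho_m(B)\triangleq\ln(1+s_m(B)),
\]
with $s_m(B)=0$ when $m$ exceeds the rank. Newton's inequalities imply $\sigma_m^2\ge\sigma_{m-1}\sigma_{m+1}$, so $s_m$ is nonincreasing in $m$. Moreover,
\begin{equation}\label{Product}
\det(I+B)=\sum_{m=0}^Ms_1s_2\cdots s_m\le\prod_{m=1}^M(1+s_m).
\end{equation}

The following lemma uses volume sampling \cite{DRVW}. The ratios $s_m$ appear in its analysis in \cite{GS}, and inverse moments of the kind used here appear in \cite{AB}.

\begin{lma}\label{Select}
Let $B=\sum_ip_ig_ig_i^*$ with $p_i>0$. Let $1\le n\le m$ and $s_m(B)>0$, and let $E$ be a subspace of dimension at most $m-n$. There are a random set $\sU$ of exactly $n$ indices, unit vectors $u_i$ for $i\in\sU$, and powers $\pi_i$ vanishing outside $\sU$, such that:
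\begin{enumerate}
\item $u_i$ is orthogonal to $E$ and to $g_l$ for every $l\in\sU\setminus\{i\}$;
\item $\pi_i|u_i^*g_i|^2=s_m(B)$ for every $i\in\sU$;
\item $\E[\pi_i]\le p_i$ for every $i$.
\end{enumerate}
\end{lma}
\begin{proof}
Enlarge $E$ to dimension $m-n$. Let $g_i'$ be the projection of $g_i$ onto $E^\perp$, and put $B'=\sum_ip_ig_i'g_i'^*$. We first show that
\begin{equation}\label{Interlace}
s_n(B')\ge s_m(B).
\end{equation}
As a function of one eigenvalue $\lambda$,
\[
s_j=\frac{\sigma_j^\circ+\lambda\sigma_{j-1}^\circ}{\sigma_{j-1}^\circ+\lambda\sigma_{j-2}^\circ},
\]
where $\circ$ refers to the remaining eigenvalues and $\sigma^\circ_{-1}=0$. By Newton's inequalities this is nondecreasing in $\lambda$, and for $j\ge2$ it is at most $s_{j-1}^\circ$. Thus $s_m(B)$ is at most the value of $s_n$ on the list obtained by deleting the $m-n$ largest eigenvalues of $B$. By Cauchy interlacing the eigenvalues of $B'$ dominate this list. This proves \eqref{Interlace}.

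Let $\Delta(\sU)$ be the Gram determinant of the vectors $\sqrt{p_i}\,g_i'$, $i\in\sU$. The Cauchy--Binet formula gives $\sum_{|\sU|=j}\Delta(\sU)=\sigma_j(B')$. Draw a set $\sU$ of size $n$ with probability $\Delta(\sU)/\sigma_n(B')$. Let $u_i$ be the normalized component of $g_i'$ orthogonal to the other selected vectors $g_l'$. Then property 1 holds, and
\[
p_i|u_i^*g_i|^2=\Delta(\sU)/\Delta(\sU\setminus\{i\}).
\]
Define $\pi_i$ by property 2. The factor $\Delta(\sU)$ cancels in the expectation, so
\[
\E[\pi_i]\le\frac{p_is_m(B)}{\sigma_n(B')}\sum_{|\sU|=n,\ i\in\sU}\Delta(\sU\setminus\{i\})\le\frac{p_is_m(B)}{s_n(B')}\le p_i.\qedhere
\]
\end{proof}

Only logarithmically many group sizes are needed. Fix $R\ge1$ and $0<\delta\le1$, and put $M_R=\min\{M,5R\}$. Define
\[
m_0=0,\qquad m_{j+1}=\lfloor(1+\delta)m_j\rfloor+1,\qquad n_j=m_j-m_{j-1}.
\]
Let $J$ be the least index with $m_J\ge\max\{M_R,1/\delta\}$. For $j\ge1$ we have $m_j\ge j$ and $m_j\ge(1+\delta)^{j-1}\ge2^{\delta(j-1)}$. Consequently
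\begin{equation}\label{Jbound}
J-1\le\delta^{-1}\log_2(2M_R).
\end{equation}

\begin{lma}\label{Sizes}
If $\ln\det(I+B)\le R$, then $\ln\det(I+B)\le(1+\delta)\sum_{j=1}^Jn_j\rho_{m_j}(B)$.
\end{lma}
\begin{proof}
Put $n=m_J$. We claim that
\begin{equation}\label{Trunc}
\ln\det(I+B)\le\sum_{m=1}^{n-1}\rho_m+2\rho_n.
\end{equation}
If $n\ge M$, this follows from \eqref{Product}. Otherwise $n\ge5R$, and
\[
(5s_n)^n\le5^n\sigma_n\le\det(I+5B)\le e^{5R}\le e^n.
\]
So $s_n\le e/5$, which implies $1/(1-s_n)\le(1+s_n)^2$. Bounding the tail of the sum in \eqref{Product} by a geometric series gives $\det(I+B)\le(1-s_n)^{-1}\prod_{m<n}(1+s_m)$. This proves \eqref{Trunc}.

Since $\delta m_J\ge1$, we have $n_{J+1}\ge2$. As $\rho_m$ is nonincreasing, the right side of \eqref{Trunc} is at most $\sum_{j=1}^Jn_{j+1}\rho_{m_j}$. For every $l$,
\[
\sum_{j=1}^ln_{j+1}=m_{l+1}-1\le(1+\delta)\sum_{j=1}^ln_j.
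\]
Summation by parts completes the proof.
\end{proof}

\subsection{Proposed Algorithm and Its Performance}
Suppose that the users have weights $w_i\ge0$ and dual powers $p_i>0$. Put $K=1+1/\delta$, and for $t>0$ define
\begin{align*}
A(t)&=I+\sum_{i:\,w_i\ge t}p_ih_ih_i^*,\qquad F(t)=\ln\det A(t),\\
B(t)&=A(Kt)^{-1/2}\big(A(t)-A(Kt)\big)A(Kt)^{-1/2}.
\end{align*}
These matrices satisfy
\begin{equation}\label{Chain}
\ln\det(I+B(t))=F(t)-F(Kt).
\end{equation}
The algorithm works on the dual uplink and selects groups in order of increasing weight. Each group nulls the groups already selected. It treats the groups still to be selected as noise, using a bound on their mean covariance that is known in advance.

\medskip\noindent\textbf{Algorithm 2.} The input is a threshold $x>0$. For $j=1,\dots,J$:
\begin{enumerate}
\item Put $t_j=xK^{j-1}$. The candidates are the users with $t_j\le w_i<Kt_j$. If $s_{m_j}(B(t_j))=0$, skip this round.
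\item Put $g_i=A(Kt_j)^{-1/2}h_i$. Let $E$ be the span of the $g_l$ over the users $l$ selected in earlier rounds.
\item Apply Lemma~\ref{Select} to the candidates, with $m=m_j$ and $n=n_j$. Give each selected user the power $\pi_i$ and the filter $f_i=A(Kt_j)^{-1/2}u_i$.
\end{enumerate}
Convert each possible outcome to the downlink by duality, and use it for a fraction of the slot equal to its probability.

\begin{lma}\label{Pattern}
If $\sum_ip_i\le P$, Algorithm 2 produces a vector in $\sL(P)$ whose weighted sum rate is at least
\[
\sum_{j=1}^Jt_jn_j\rho_{m_j}(B(t_j)).
\]
\end{lma}
\begin{proof}
Lemma~\ref{Select} applies because $\dim E\le m_{j-1}=m_j-n_j$. There are finitely many outcomes. Each user is a candidate in at most one round, and its mean power, conditional on all earlier rounds, is at most $p_i$. The mean total power is therefore at most $P$.

Condition on the first $j$ rounds, and let $i$ be selected in round $j$. The numerator of \eqref{Uplink} is $s_{m_j}(B(t_j))$. The filter $f_i$ nulls every other user selected so far. All later users have weights at least $Kt_j$, so the conditional mean of the denominator is at most
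\[
f_i^*A(Kt_j)f_i=\|u_i\|^2=1.
\]
The function $y\mapsto\ln(1+s/y)$ is convex and decreasing. Hence the conditional mean rate of user $i$ is at least $\rho_{m_j}(B(t_j))$. A round that is not skipped selects $n_j$ users of weight at least $t_j$, and a skipped round contributes zero to the claimed bound.
\end{proof}

Averaging this bound over $\ln x$ recovers the weighted sum rate of dirty-paper coding, up to the length of the range of $\ln x$. This gives our main theorem.

\begin{thm}\label{Main}
Let $R\ge1$, $0<\delta\le1$, and
\begin{equation}\label{MainBound}
\Gamma=(1+\delta)^2\Big[\ln(2eR)+\frac{\ln(1+1/\delta)}{\delta}\log_2\big(2\min\{M,5R\}\big)\Big]+\frac32 .
\end{equation}
For all channels and every $\br\in\sC(P)$ with $\sum_ir_i\le R$, we have $\br/\Gamma\in\sL(P)$. In particular, for every $M$,
\[
G(R)\le\Gl(M,R)\le8\ln R+18 .
\]
If $R\to\infty$ and $\ln M=o(\ln R)$, then $\Gl(M,R)=(1+o(1))\ln R$.
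\end{thm}
\begin{proof}
See Appendix~\ref{AppMain}.
\end{proof}

At a given load, then, the single-antenna channel is the worst one up to a constant. At a given SNR a large array can carry a much higher load, and its loss can be correspondingly higher.

\begin{thm}\label{SNR}
There are absolute constants $c,C>0$ such that, for all $M\ge1$ and $S\ge16$,
\[
c\le\frac{\Gs(M,S)}{\ln\min\{M,S\}+\ln\ln S}\le C.
\]
For fixed $M$, we have $\Gs(M,S)=(1+o(1))\ln\ln S$ as $S\to\infty$.
\end{thm}
\begin{proof}
See Appendix~\ref{AppSNR}.
\end{proof}

\subsection{Sum Throughput}
When only the total rate matters, the loss is bounded independently of the SNR.

\begin{thm}\label{Sum}
For every channel with $M$ antennas and every $P$, zero forcing to a single subset of the users, with power at most $P$, achieves at least $1/H_M$ of the sum capacity. For every $M$, no larger fraction can be guaranteed over all channels, even by the whole region $\sL(P)$.
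\end{thm}
\begin{proof}
\emph{Achievability.} By \eqref{MAC}, the sum capacity is at most $\ln\det(I+B)$ for some $B=\sum_ip_ih_ih_i^*$ with $\sum_ip_i\le P$. We may assume $B\ne0$. Choose $m$ to maximize $m\rho_m(B)$. By \eqref{Product},
\[
\ln\det(I+B)\le\sum_{l=1}^M\rho_l(B)\le H_M\,m\rho_m(B).
\]
Apply Lemma~\ref{Select} with $n=m$ and $E=\{0\}$. Some outcome has $\sum_i\pi_i\le P$. Its beams $\sqrt{\pi_i}\,u_i$ are zero forcing and give each of $m$ users the rate $\rho_m(B)$.

\emph{Converse.} Take $P=1$ and $M$ users. Let the $l$th coordinate of $h_i$ be $i^{\,l-1}\Lambda^{1/(2l)}$, where $\Lambda\to\infty$. Constants below depend only on $M$. With equal dual powers, the Vandermonde determinant shows that the sum capacity is at least $H_M\ln\Lambda-O(1)$.

Consider beams of total power $\pi$. Let $\sU$ be the set of users with SINR at least $4M^2$. The other users have total rate $O(1)$. Suppose that $m=|\sU|\ge1$, and put
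\[
\alpha_i=\prod_{l\in\sU\setminus\{i\}}(i-l)^{-1},\qquad i\in\sU.
\]
These divided-difference coefficients annihilate polynomials of degree less than $m-1$. Thus the first $m-1$ coordinates of $v=\sum_{i\in\sU}\alpha_ih_i$ vanish, and $\|v\|\le C_1\Lambda^{1/(2m)}$.

Choose $j\in\sU$ to maximize $|\alpha_jh_j^*b_j|$. For $i\in\sU\setminus\{j\}$, the SINR condition gives $|h_i^*b_j|\le|h_i^*b_i|/(2M)$. Therefore
\[
\tfrac12|\alpha_jh_j^*b_j|\le|v^*b_j|\le C_1\sqrt\pi\,\Lambda^{1/(2m)}.
\]
By the choice of $j$, every user in $\sU$ has SINR at most $C_2\pi\Lambda^{1/m}$. The sum rate is at most $\ln\Lambda+M\ln(1+C_2\pi)+O(1)$. This is concave in $\pi$, so every vector in $\sL(1)$ has sum at most $\ln\Lambda+O(1)$.
\end{proof}

\section{Capacity Region}\label{Cap}
We now return to packets. Say that a linear policy \emph{reproduces an unrestricted policy with factor $\Gamma$} if the following holds when its packets contain $L/\Gamma$ nats instead of $L$. On every sample path it delivers the same packets in the same slots, and it uses no more energy in any slot. Delivery ratios, queue lengths in packets, and delays are then identical in the two systems.

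\begin{thm}\label{System}
Let the arrival and fading processes be arbitrary.
\begin{enumerate}
\item An unrestricted policy whose total rate is at most $R$ in every slot is reproduced with factor $G(R)$ if $M=1$. For any $M$ and $R\ge1$, it is reproduced with the factor \eqref{MainBound}. With twice these factors, a peak-power limit is preserved as well.
\item If $M=1$ and $\gamma_i(k)\le\gamma_{\max}$, every unrestricted policy with peak power $\Pmax$ is reproduced with factor $\Gp(\Pmax\gamma_{\max})$ by a time-division policy with the same peak limit.
\item For $M=1$, no factors smaller than $G(R)$ and $\Gp(\Pmax\gamma_{\max})$, respectively, suffice in general. This holds even if only the long-run requirements must be met.
\end{enumerate}
\end{thm}
\begin{proof}
The linear BS simulates the unrestricted policy. Whenever that policy chooses $P(k)$ and $\br(k)$, it transmits $\br(k)/\Gamma$ using Theorem~\ref{Exact}, \ref{Peak} or \ref{Main}, and Lemma~\ref{Basic} if needed. The same fraction of every packet is sent in both systems. This proves parts 1 and 2.

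For part 3, take constant channels and RT users that receive a packet in every slot and have $q_i=1$. For $G(R)$, use the channels from the converse of Theorem~\ref{Exact}, with $L=TR/N$ and $\Pavg=P_N$. For $\Gp$, use those from Theorem~\ref{Peak}, with $\Pavg=\Pmax$. Replace a user of rate $r_i$ by $\lfloor Tr_i/L\rfloor$ users with the same gain, and let $L\to0$. Both converses rest on inequalities that are linear in time, energy and delivered data, so they apply to long-run averages.
\end{proof}

Part 2 covers the model of \cite{ET}. A scheduler that achieves the whole time-division region of that model is within the factor \eqref{Gpk}, in packet length, of every slot-based scheme. The proof of parts 1 and 2 applies unchanged to unequal packet lengths and to deadlines of several slots.

\section{Numerical Results}\label{Num}
Evaluating \eqref{Gpk} gives the following worst cases over all numbers of users and all channels.
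\begin{center}
\begin{tabular}{l|cccc}
Peak SNR $S$ & 10 dB & 20 dB & 30 dB & 40 dB\\\hline
$\Gp(S)$ & 1.29 & 1.53 & 1.74 & 1.92
\end{tabular}
\end{center}
With power control within the slot and a load of 10 bits per channel use, \eqref{Gdef} gives a factor just under $1.69$, with no restriction on the SNR. The sum-rate factors of Theorem~\ref{Sum} are $3/2$ for two antennas and $25/12$ for four.

\section{Conclusions}\label{Conc}
We compared time division and linear beamforming with the capacity region of a Gaussian downlink, under perfect channel knowledge and slot-based coding. The worst-case loss is logarithmic in the total rate of a slot, for any number of antennas. We found it exactly for one antenna, to leading order for a fixed array, and up to absolute constants in general. For the sum rate it is exactly the harmonic number of the array size.

We have not determined the leading constant when $M$ grows as a power of $R$. Theorem~\ref{Main} places it between $1$ and $8$. Our multi-antenna converses concern the linear schemes of Section~\ref{Model}, and do not cover intermediate schemes such as rate splitting.

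\appendices
\section{Proof of Theorem~\ref{Main}}\label{AppMain}
\subsubsection{Reduction to a weighted sum}
Discard users with $r_i=0$. Among the power vectors satisfying \eqref{MAC}, choose one of least total power. Then all $p_i>0$ and $\sum_ip_i\le P$. Every user belongs to a set for which \eqref{MAC} is tight, since otherwise its power could be reduced. The right side of \eqref{MAC} is submodular, so a union of tight sets is tight. Hence
\begin{equation}\label{Tight}
\ln\det\Big(I+\sum_ip_ih_ih_i^*\Big)=\sum_ir_i\le R.
\end{equation}

Take a nonzero weight vector $w\ge0$, scaled so that the supremum of the weighted sum rate over $\sL(P)$ is $1$. We will show that $\sum_iw_ir_i\le\Gamma'$, where $\Gamma'=\Gamma-3/2+1/\ln2<\Gamma$. By the separation theorem, $\br/\Gamma'$ then lies in the closure of $\sL(P)$. Some point of $\sL(P)$ therefore dominates $\br/\Gamma$, as required.

\subsubsection{Users of large weight}
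Let $V=\sum_{i:\,w_i\ge2}w_ir_i$ and $a=\max\{1,V/2\}$. Serve each user with $w_i\ge2$ alone, at power $1/\gamma_i$ and rate $\ln2$, for a fraction $r_i/a$ of the slot. These fractions sum to at most $V/(2a)\le1$. Since $r_i\le p_i\gamma_i$ by \eqref{MAC}, the average power is at most $P$. Thus $V\ln2\le\max\{1,V/2\}$. As $\ln2>1/2$, we conclude that $V\le1/\ln2$.

\subsubsection{The remaining users}
Define $A$, $B$ and $F$ using only the users with $w_i<2$. Then $F(t)=0$ for $t\ge2$, and $0\le F\le R$ by \eqref{Tight}. From \eqref{MAC},
\begin{equation}\label{Cake}
\sum_{i:\,w_i<2}w_ir_i=\int_0^2\sum_{i:\,t\le w_i<2}r_i\,dt\le\int_0^2F(t)\,dt.
\end{equation}
By Lemma~\ref{Pattern} and the scaling of $w$, for every $x>0$,
\[
\sum_{j=1}^JxK^{j-1}n_j\,\rho_{m_j}\big(B(xK^{j-1})\big)\le1.
\]
Integrate against $dx/x$ over $[K^{1-J}/R,\,2]$. In the $j$th term substitute $t=xK^{j-1}$, whose range contains $[1/R,2]$. All terms are nonnegative, so
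\[
\int_{1/R}^2\sum_{j=1}^Jn_j\rho_{m_j}(B(t))\,dt\le\ln(2R)+(J-1)\ln K.
\]
By \eqref{Chain} and Lemma~\ref{Sizes}, the integrand is at least $(F(t)-F(Kt))/(1+\delta)$. The integral of $F(t)-F(Kt)$ over $[0,1/R]$ is at most $1$. Therefore
\[
\Big(1-\frac1K\Big)\int_0^2F(t)\,dt=\int_0^2\big(F(t)-F(Kt)\big)dt\le1+(1+\delta)\big[\ln(2R)+(J-1)\ln K\big].
\]
Now use $1-1/K=1/(1+\delta)$, \eqref{Jbound} and \eqref{Cake}, and add the bound on $V$. This gives $\sum_iw_ir_i\le\Gamma'$.

\subsubsection{Consequences}
With $\delta=1$, the factor \eqref{MainBound} is at most $4\ln(20eR^2)+3/2<8\ln R+18$. If $\ln M=o(\ln R)$, it equals $((1+\delta)^2+o(1))\ln R$ for each fixed $\delta$, and we let $\delta\to0$. The lower bounds follow from $\Gl(M,R)\ge\Gl(1,R)=G(R)$.\hfill$\square$

\section{Proof of Theorem~\ref{SNR}}\label{AppSNR}
\subsubsection{Consequences of the load bounds}
The matrix $\sum_ip_ih_ih_i^*$ has trace at most $S$. Every sum rate is therefore at most
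\[
M\ln(1+S/M)\le\min\{M,S\}\ln(1+S).
\]
Theorem~\ref{Main} now gives both upper bounds.

For large $R$, the channels in the converse of Theorem~\ref{Exact} satisfy $1\le\gamma(z)\le e^{2R}$ and $P_N\le e^R$. Hence, for large $S$,
\[
\Gs(M,S)\ge G\big(\tfrac13\ln S\big)=(1+o(1))\ln\ln S.
\]
Also $\Gs\ge1$ always. It remains to construct, for each large integer $D$, a channel with loss $\Omega(D\ln D)$ whose antenna count and SNR are both $e^{O(D\ln D)}$. Taking the largest admissible $D$ then gives a lower bound of order $\ln\min\{M,S\}$.

\subsubsection{Construction}
Put
\[
b=D^6,\qquad d=\lfloor\tfrac12\log_2D\rfloor,\qquad\kappa=(2D^2)^D,\qquad\Lambda^2=6\kappa^2D^5b^De^D.
\]
For $\ell=1,\dots,d$ let $a_\ell=D2^{-\ell}$, so that $\sqrt D\le a_\ell\le D$.

Take the complete $b$-ary tree of depth $D$, with one antenna, and one coordinate vector $\be_v$, for each node $v$. Label the children of every node with $1,\dots,D^2$, using each label equally often. A nonroot node $v$ has a depth $|v|$, a label $z_v$, and ancestors $v[0],\dots,v[|v|-1]$ indexed by depth. Define
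\[
g_v=\be_v+\Lambda\sum_{j<|v|}z_v^{\,j}\,\be_{v[j]}.
\]
Node $v$ carries $d$ users. User $(v,\ell)$ has channel $(b^{|v|}e^{a_\ell})^{1/2}g_v$ and weight $b^{-|v|}/a_\ell$. Let $P=Dd$. The antenna count and the SNR are $e^{O(D\ln D)}$. We call $b^{-|v|}$ the mass of $v$, so that each depth has total mass one.

\subsubsection{The unrestricted value}
Give user $(v,\ell)$ the uplink power $b^{-|v|}$. These powers sum to $P$. Decode and cancel the nodes in order of decreasing depth, using only antenna $v$ for the users of node $v$. The only other signals on that antenna come from descendants of $v$, and they have been cancelled. Within a node, decode in the order $\ell=1,\dots,d$. User $(v,\ell)$ then has SINR at least $e^{a_\ell/2}/d$, and hence rate at least $a_\ell/4$ for large $D$. So $\sC(P)$ contains a vector of weighted sum at least $Dd/4$.

\subsubsection{The linear value}
By duality it suffices to consider a linear uplink scheme of total power $\pi$, with powers $\pi_{v,\ell}$. Put
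\[
x_v=b^{|v|}\sum_\ell\pi_{v,\ell},\qquad y_{v,\ell}=b^{|v|}e^{a_\ell}\pi_{v,\ell},\qquad y_v=\sum_\ell y_{v,\ell}.
\]
Then $\sum_vb^{-|v|}x_v=\pi$ and $y_v\le\pi b^De^D$. Let $\alpha_v$ be the maximum of $|f^*g_v|^2$ subject to
\begin{equation}\label{Filter}
\|f\|^2+\sum_{v'\ne v}y_{v'}|f^*g_{v'}|^2\le1.
\end{equation}
By \eqref{Uplink}, the rate of $(v,\ell)$ is at most $-\ln(1-\theta_\ell)$, where $\theta_\ell=\alpha_vy_{v,\ell}/(1+\alpha_vy_v)$. We use two consequences. First, the total rate of node $v$ is at most $\ln(1+\alpha_vy_v)$, because $\prod_\ell(1-\theta_\ell)\ge1-\sum_\ell\theta_\ell$. Second, after removing a user with the largest $\theta_\ell$, the total rate of the others is at most $2$, because each has $\theta_\ell\le1/2$ and $\sum_\ell\theta_\ell<1$.

Call a nonroot node \emph{active} if $y_v\ge1/D$. Call a node \emph{saturated} if it has active children with at least $D$ distinct labels, and \emph{blocked} if it or one of its descendants is saturated. Group the children of each node by their label and by whether they are blocked. In each group, call the $D$ nodes with the largest $y_v$ \emph{exceptional}, or all the nodes if there are fewer than $D$.

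Let $v$ be nonexceptional, and let $f$ attain $\alpha_v$. The group of $v$ has $D$ other nodes $v'$ with $y_{v'}\ge y_v$. By \eqref{Filter}, one of them satisfies $y_v|f^*g_{v'}|^2\le1/D$. Since $g_v=g_{v'}+\be_v-\be_{v'}$,
\begin{equation}\label{Sibling}
\alpha_vy_v\le\frac3D+3y_v\big(|f_v|^2+|f_{v'}|^2\big)\le\frac3D+3y_v,
\end{equation}
where $f_v$ and $f_{v'}$ are coordinates of $f$.

Suppose also that $v$ is blocked, and take a saturated node in its subtree. Each active child $c$ of that node satisfies $|f^*g_c|\le\sqrt D$ and $|f_c|\le1$ by \eqref{Filter}. Thus the polynomial $\sum_{j<|c|}\overline{f_{c[j]}}\,z^j$ has modulus at most $D/\Lambda$ at $D$ distinct integers in $[1,D^2]$. This polynomial is the same for all these children, and its degree is less than $D$. By Lagrange interpolation, each coefficient has modulus at most
\[
D(1+D^2)^{D-1}\cdot D/\Lambda\le\kappa D/\Lambda.
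\]
One of the coefficients is $\overline{f_v}$. The node $v'$ is blocked too, so the same bound holds for $f_{v'}$. Substitution in \eqref{Sibling} gives
\begin{equation}\label{Blocked}
\alpha_vy_v\le3/D+\pi/D^3.
\end{equation}

We now divide the weighted sum rate into three parts.
\begin{itemize}
\item \emph{Exceptional nodes.} Each parent has at most $2D^3$ exceptional children, so their total mass is at most $2/D^2$. Each has rate at most $\ln(1+y_v\|g_v\|^2)\le\pi+O(D\ln D)$. For large $D$ they contribute at most $1+2\pi/D^2$.
\item \emph{Nonexceptional nodes that are inactive or blocked.} By \eqref{Sibling} and \eqref{Blocked}, each has rate at most $6/D+\pi/D^3$. Their total mass is at most $D$, so they contribute at most $6+\pi/D^2$.
\item \emph{The remaining nodes.} These are active and unblocked. Those with an unsaturated parent use fewer than $D$ of its $D^2$ labels. They have mass at most $1/D$ at each depth, and at most $1$ in total. Those with a saturated parent have only blocked proper ancestors. None of them is an ancestor of another, so their total mass is also at most $1$. For all the remaining nodes, \eqref{Sibling} gives $\alpha_v\le6$. A user $(v,\ell)$ with the largest $\theta_\ell$ has rate at most $a_\ell+\ln(1+6x_v)$, and the others have total rate at most $2$. Node $v$ therefore contributes at most $b^{-|v|}\big(3+\ln(1+6x_v)/\sqrt D\big)$. By concavity, the total is at most $6+2\ln(1+3\pi)/\sqrt D$.
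\end{itemize}
The weighted sum rate is thus at most
\[
13+\frac{3\pi}{D^2}+\frac{2\ln(1+3\pi)}{\sqrt D}.
\]
This function is increasing and concave in $\pi$, and for large $D$ it is at most $14$ at $\pi=P=Dd$. So $14$ bounds the weighted sum over all of $\sL(P)$. The loss is at least $Dd/56=\Omega(D\ln D)$.\hfill$\square$

\end{document}
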